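# Nested Autobahn: Fixed-Depth Higher-Order Expressivity at Almost Linear Cost on Nowhere Dense Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Autobahn networks place neurons on selected subgraphs, in the hope of obtaining the expressivity of $k$'th order graph networks without their $n^k$ cost. We determine when this is possible for networks of fixed order and depth, on hereditary classes of graphs with node and edge labels. We give one isomorphism-invariant rule for selecting subgraphs, and an Autobahn on them that separates every pair of inputs separated by the higher-order network. On every nowhere dense class it holds $n^{1+o(1)}$ feature vectors, and on every class of bounded expansion it holds $O(n)$. The corresponding isomorphism test runs in time $n^{1+o(1)}$. Conversely, on a hereditary class that is not nowhere dense, no fixed polynomial size suffices for all orders and depths. This holds for every layerwise equivariant network whose activations transform by permutation. The constants in our upper bounds depend on the order, the depth and the class, and are large.

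## 1 Introduction

Message passing neural networks are cheap on sparse graphs, but they fail to distinguish many simple structures [2, 3]. Higher-order networks repair this by storing an activation for every $k$-tuple of nodes [3–5]. Their cost is then $n^k$, however few edges the graph has.

Thiede, Zhou and Kondor [1] proposed a compromise. Their Autobahn networks compute on chosen subgraphs, called *local graphs*, which exchange information through their intersections. They hoped that a good choice would retain the power of higher-order computation and avoid its cost. They also asked whether some generic choice works for many kinds of graphs.

In this work we show that, for networks of fixed depth, the hope is realized on exactly the *nowhere dense* classes among the hereditary ones. These include graphs of bounded degree, planar graphs, and all classes that exclude a minor or a topological minor.

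- On a nowhere dense class, for any fixed order and depth, an Autobahn of size $n^{1+o(1)}$ is at least as expressive as the higher-order network. This holds for predictions on graphs, nodes and tuples of nodes. The selection rule does not need to know the class (Theorem 1).
- On any other hereditary class, the necessary exponent grows without bound as the order and depth increase. This remains true if the weights are designed for the individual graph, and if a network of polynomial size is charged only for its nonzero activations (Theorem 2).

Throughout, expressivity means the ability to separate inputs.

## 2 Graph Neural Networks

Our inputs are finite simple graphs with $n$ nodes. Nodes and edges carry labels from a fixed finite alphabet with at least three symbols.

### 2.1 Higher-order networks

The *atomic type* $\mathrm{atp}(\bar u)$ of a tuple of nodes records the labels of its entries, which entries are equal or adjacent, and the labels of the edges between them. Writing $\{\!\{\cdot\}\!\}$ for multisets, set

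$$
\mathrm{tp}_0(\bar u)=\mathrm{atp}(\bar u),\qquad
\mathrm{tp}_{q+1}(\bar u)=\Big(\mathrm{tp}_q(\bar u),\ \{\!\{\mathrm{tp}_q(\bar u v):v\in V(G)\}\!\}\Big).
$$

A network has *rank* $q$ if its output at $\bar u$ is a function of $\mathrm{tp}_q(\bar u)$. Graph-level outputs correspond to the empty tuple.

The type of a tuple determines the type of any tuple formed from its entries. A layer that aggregates over at most $k$ further nodes therefore raises the rank by at most $k$. Hence the $k$'th order networks of [3–5] with $L$ layers, counting the readout, have rank at most $kL$. The histogram produced by $t$ rounds of the $k$-Weisfeiler–Leman ($k$-WL) test has rank at most $k+t$. It is thus enough to match every fixed rank.

Several architectures reduce cost by restricting attention to nearby nodes. Examples are tuples with few connected components [6], recursively nested neighborhoods [7], and all copies of fixed templates [1, 8]. Such restrictions are effective when degrees are bounded. However, a star already has $\Theta(n^{k-1})$ connected sets of $k$ nodes. Complete architectures are known for planar graphs [9]. On each proper minor-closed class, a WL test of sufficiently high dimension is complete [10], at a cost whose exponent depends on the class. On general graphs, even comparing two-round $k$-WL histograms takes time $n^{\Omega(k)}$ under a form of the exponential time hypothesis [11].

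### 2.2 Sparse classes of graphs

A class $\mathcal C$ of unlabeled graphs is *hereditary* if it is closed under induced subgraphs. It is *nowhere dense* if, for every $\ell$, there is a $t$ such that no member has a subgraph obtained from $K_t$ by subdividing each edge at most $\ell$ times.

Given a linear order on $V(G)$, a node $u$ is *weakly $\ell$-reachable* from $v$ if $u$ is the least node on some $v$–$u$ path with at most $\ell$ edges. The number $\mathrm{wcol}_\ell(G)$ is the minimum, over all orders, of the largest number of nodes weakly $\ell$-reachable from one node. We use three known facts.

**(F1)** If $\mathcal C$ is nowhere dense, then $\mathrm{wcol}_\ell(G)\le n^{o(1)}$ on $\mathcal C$ for each fixed $\ell$ [12]. The classes of *bounded expansion* are those with $\mathrm{wcol}_\ell(G)=O(1)$ for each $\ell$ [13]. They are nowhere dense and include all the examples in the Introduction.

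**(F2)** If $\mathcal C$ is nowhere dense, then for each $\rho$ there are an integer $s$ and a function $N$ with the following property [12]. For $G\in\mathcal C$ and $A\subseteq V(G)$ with $|A|\ge N(m)$, there is a set $S$ of at most $s$ nodes such that some $m$ nodes of $A\setminus S$ have pairwise distance greater than $\rho$ in $G-S$.

**(F3)** If $\mathcal C$ is hereditary and not nowhere dense, then it contains all cliques $K_b$, or all bicliques $K_{b,b}$, or, for some fixed $\ell\geq1$, all cliques with each edge subdivided exactly $\ell$ times. This is Dvořák's characterization by induced subdivisions [14], combined with Ramsey's theorem.

## 3 Permutation Equivariance

Our lower bound uses a broad notion of network. As in natural graph networks [15] and the automorphism-based neuron of [1], we require equivariance only under the automorphism group of the unlabeled graph.

**Definition 1.** An *equivariant network on $G$* has finite sets of *units* $\Omega_0,\dots,\Omega_L$, each acted on by $\mathrm{Aut}(G)$. The units of $\Omega_0=V(G)\cup E(G)$ hold one-hot codes of the labels, and $\Omega_L$ is a single output unit. For $i\geq 1$, a unit $\omega\in\Omega_i$ holds the vector

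$$
f(\omega)=\nu_\omega\Big(\sum_{\omega'\in\Omega_0\cup\dots\cup\Omega_{i-1}}W_{\omega,\omega'}\,f(\omega')\Big). \tag{1}
$$

The matrix $W_{\omega,\omega'}$ depends only on the orbit of the pair. The function $\nu_\omega$ is arbitrary, but depends only on the orbit of $\omega$. The network *matches rank $q$* if it separates any two labelings of $G$ on which the empty tuple has different types $\mathrm{tp}_q$.

We measure size by the number of units, so a $k$'th order layer has size $n^k$. Channels are not counted. Sums of one-hot codes determine multisets, so (1) covers every permutation-invariant aggregation. It does not cover random identifiers or other ways of breaking symmetry.

## 4 Choosing the Local Graphs

Taking all copies of fixed templates cannot give almost linear size, even on planar graphs. Single nodes and edges do not separate an 8-cycle from two 4-cycles. Any other template occurring in these graphs has two nonadjacent nodes. Duplicating each of them $n$ times gives a planar graph with $\Omega(n^2)$ copies of the template.

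We therefore let the local graphs depend on the topology, through an invariant selection policy in the sense of [16]. We cover the graph by clusters of small radius, remove a few nodes from each cluster, and repeat on what remains.

This outline comes from the first-order model checking algorithm of Grohe, Kreutzer and Siebertz [17]. Two changes are needed. First, their algorithm chooses node orders and shortest paths arbitrarily, which an equivariant network cannot do. Second, it evaluates one sentence, whereas $\mathrm{tp}_q$ involves unbounded counts and infinitely many sentences. The counting extension in [18] likewise evaluates individual queries, from a restricted fragment. We treat the first change here and the second in Section 5.

Fix an integer $r\ge1$, and put $h=\lceil\log_2r\rceil+1$ and $\rho=3^h$.

### 4.1 Covering

Let $J$ be a graph of degeneracy $d$, so that every nonempty subgraph has a node of degree at most $d$. We *peel* $J$ by repeatedly deleting all nodes of current degree at most $d$ at the same time. Write $a\to b$ if $a=b$, or if $ab$ is an edge and $b$ is deleted no earlier than $a$. Ties produce arrows in both directions.

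Each node has at most $d+1$ outgoing arrows. Every clique has a member that receives an arrow from all its members, namely any member deleted last.

> **Algorithm 1: Invariant cover**
>
> **Input:** a graph $H$.
>
> 1. Peel $H$, and set $X_b=\{a:a\to b\}$ for each $b\in V(H)$.
> 2. Repeat $h$ times:
>    - Form the graph $J$ on $V(H)$ in which distinct $a,b$ are adjacent if $X_a\cap X_b\ne\emptyset$.
>    - Peel $J$, and simultaneously replace each $X_b$ by $\bigcup_{a\to b}X_a$.
>
> **Return:** the *clusters* $X_b$, with *centers* $b$.

This procedure is a variant of the fraternal augmentations of Nešetřil and Ossona de Mendez [12] that never breaks a tie.

**Lemma 1.** *Let $H$ be a subgraph of $G$. The clusters of $H$ have the following properties.*

1. *The center $b$ lies in $X_b$, and every node of $X_b$ is within distance $\rho$ of $b$ in $H[X_b]$.*
2. *Every ball of radius $r$ in $H$ is contained in a cluster.*
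3. *Each node lies in at most $\mathrm{wcol}_{4\rho}(G)^{2^{h+1}}$ clusters.*

A proof is given in Section S1 of the Supplement.

### 4.2 Pivoting

For $a,a'\in X\subseteq V(G)$, a *blocker* of $(X,a,a')$ is an inclusion-minimal set of nodes that meets every $a$–$a'$ walk with at most $\rho$ edges in $G[X]$. Blockers may contain the endpoints.

**Definition 2.** The *selection tree* of $G$ consists of local graphs $\alpha$. Each has a node set $V_\alpha$ and a tuple $s_\alpha$ of distinct *pivots* in $V_\alpha$. The root has node set $V(G)$ and no pivots. Put $H_\alpha=G[V_\alpha\setminus s_\alpha]$.

Suppose $\alpha$ has depth $i-1$. Let $(X_1,a_1),\dots,(X_{i-1},a_{i-1})$ be the node sets and centers on its branch, excluding the root. For each cluster $X_i$ of $H_\alpha$, with center $a_i$, let

$$
P=X_i\cap\bigcup\big\{T:\ |T|\le i,\ T\text{ is a blocker of }(X_j,a_j,a_i)\text{ for some }j\le i\big\}.
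$$

For each ordering of $P$, create a child of $\alpha$ with node set $X_i$, center $a_i$, and that ordering as its pivot tuple.

Since $\{a_i\}$ is a blocker of $(X_i,a_i,a_i)$, each center is a pivot. The tree is therefore finite. The construction makes no arbitrary choices, so an isomorphism of graphs induces an isomorphism of selection trees.

In the terminology of [17], pivoting is a strategy for the splitter game. That this game has canonical strategies was shown in [19]. The rule above has the advantage that it can be computed for all local graphs together in almost linear time.

**Lemma 2.** *Fix $r$ and a nowhere dense class $\mathcal C$. For $G\in\mathcal C$, the selection tree has depth $O(1)$, and each local graph has $O(1)$ pivots. Each node lies in $n^{o(1)}$ local graphs, or in $O(1)$ if $\mathcal C$ has bounded expansion. The tree can be computed in time $n^{1+o(1)}$.*

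A proof is given in Section S2.

## 5 Nested Autobahn

### 5.1 Neurons

Each local graph $\alpha$ carries a neuron with one activation $f_\alpha(v)$ for each $v\in V_\alpha$ and one pooled activation $g_\alpha$. Let $\bar s_\alpha$ be the concatenation of the pivot tuples from the root down to $\alpha$. The input feature $x_\alpha(v)$ has three parts:

- the lengths of these pivot tuples;
- the atomic type $\mathrm{atp}(v,\bar s_\alpha)$ in the labeled input graph;
- if $\alpha$ has a parent $\gamma$, an *interior bit* that says whether $V_\alpha$ contains the ball of radius $r$ about $v$ in $H_\gamma$.

Neurons are evaluated from the leaves to the root. With HASH denoting an injective encoding, neuron $\alpha$ operates as follows.

**T1.** For each child $\beta$, encode the pairs $(f_\beta(v),g_\beta)$ and promote them to $V_\alpha$ by padding with zeros.

**T2.** Aggregate over the children at each node:

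$$
f_\alpha(v)=\mathrm{HASH}\Big(x_\alpha(v),\ \{\!\{(f_\beta(v),g_\beta):\beta\text{ a child of }\alpha,\ v\in V_\beta\}\!\}\Big).
$$

**T3.** Pool the results: $g_\alpha=\mathrm{HASH}\big(\{\!\{f_\alpha(v):v\in V_\alpha\}\!\}\big)$.

These are first-order Autobahn operations. They are equivariant to all permutations of a local graph, so no automorphism group has to be computed.

In an algorithm, HASH is a dictionary shared by the graphs being compared. In a network, sums and multilayer perceptrons realize it on all inputs of bounded size [2]. As usual, the perceptrons may depend on that bound. The result is an equivariant network in the sense of Definition 1, with a constant number of hidden units for each pair $(\alpha,v)$.

Predictions for tuples are computed on demand. Let $\bar u$ have entries in $V_\alpha\cup\{\bot\}$, and let $\bar u|_\beta$ replace the entries outside $V_\beta$ by $\bot$. Apply $x_\alpha$ entrywise, with $x_\alpha(\bot)=\bot$, and extend T2 by

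$$
f_\alpha(\bar u)=\mathrm{HASH}\Big(x_\alpha(\bar u),\ \{\!\{(f_\beta(\bar u|_\beta),g_\beta):\beta\text{ a child containing an entry of }\bar u\}\!\}\Big).
$$

The output is $\Phi_r(G,\bar u)=(f_{\rm root}(\bar u),g_{\rm root})$. It is invariant under isomorphisms.

### 5.2 Expressivity of Nested Autobahn

**Theorem 1.** *Fix integers $q,j\ge0$ and $r\ge(j+1)2^q$.*

1. *For all labeled graphs $G,G'$ and $j$-tuples $\bar u,\bar u'$, if $\Phi_r(G,\bar u)=\Phi_r(G',\bar u')$, then $\mathrm{tp}_q(\bar u)=\mathrm{tp}_q(\bar u')$.*
2. *On any fixed nowhere dense class, the network has $O(1)$ layers and $n^{1+o(1)}$ units. On a class of bounded expansion it has $O(n)$ units.*
3. *On any fixed nowhere dense class, with HASH implemented by a dictionary, all $f_\alpha(v)$ and $g_\alpha$ can be computed in time $n^{1+o(1)}$. Each value $\Phi_r(G,\bar u)$ then takes time $n^{o(1)}$.*

A proof is given in Section S3. It replaces types by homomorphism counts of patterns without long paths, following Dvořák [20] and Grohe [21]. Such patterns can be arbitrarily large. However, the image of a connected one fits inside a cluster, and deleting nodes from a pattern creates no long path. The same radius $r$ therefore works at every level of the tree.

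In particular, for fixed $k$ and $t$, every nowhere dense class has an almost linear time isomorphism test at least as strong as $t$ rounds of $k$-WL. The test may be strictly stronger, so it does not decide WL-equivalence.

One can also dispense with the parameter $r$. Given $\varepsilon>0$, use the largest $r\le n$ for which there are at most $n^{1+\varepsilon}$ pairs $(\alpha,v)$, and include $r$ in the output. If there is no such $r$, output a constant. By Theorem 1, this single rule matches each fixed rank on all sufficiently large graphs of each nowhere dense class.

### 5.3 Limits of sparse selection

**Theorem 2.** *Let $\mathcal C$ be hereditary and not nowhere dense. For every $c>0$ there is a rank $q$ with the following property. For every $C>0$, there are arbitrarily large $G\in\mathcal C$ such that every equivariant network on $G$ that has at most $n^C$ units and matches rank $q$ has more than $n^c$ nonzero activations on some input.*

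Counting nonzero activations covers networks that use the labels to decide, equivariantly, which tuples to switch on. The proof, in Section S4, adapts the support method for symmetric circuits [22, 23]. Together, the two theorems give a dichotomy.

**Corollary 3.** *For a hereditary class $\mathcal C$, with labels on nodes and edges, the following are equivalent.*

1. *$\mathcal C$ is nowhere dense.*
2. *Every fixed rank is matched on $\mathcal C$ by a Nested Autobahn with $n^{1+o(1)}$ units.*
3. *There is a constant $c$ such that every fixed rank is matched on $\mathcal C$ by equivariant networks with $O(n^c)$ units.*

Theorem 1 shows that the first statement implies the second, which implies the third. If the first fails, Theorem 2 with both exponents equal to $c+1$ rules out the third.

## 6 Conclusion

Well-chosen local graphs give Autobahn the separating power of any higher-order network of fixed depth at almost linear size, provided the input class is nowhere dense. Node activations suffice for this. On other hereditary classes, no network of the form (1) achieves it with any fixed exponent.

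The results have three limitations. The constants grow very quickly with $r$, so the construction is not yet a practical architecture. Theorem 1 shows that our output determines that of the dense network, but does not bound the cost of converting one into the other. Finally, we make no claim about higher-order networks whose depth grows with $n$. We also leave open the case of dense classes with labels only on nodes, since our lower bound uses edge labels.

### 6.1 Broader Impacts

This work is theoretical. Cheaper higher-order models could help in the analysis of large sparse networks. They could also make it easier to identify individuals from the structure of anonymized social data.

---

# Supplement

## S1 Properties of the invariant cover

We prove the three parts of Lemma 1 in turn.

**Radius.** Initially $X_b$ consists of $b$ and some of its neighbors. Suppose each cluster has radius at most $R$ about its center, measured inside the cluster. The new $X_b$ is the union of the old $X_b$ with clusters that meet it. Its radius about $b$ is therefore at most $R+2R$. After $h$ rounds the radius is at most $3^h=\rho$.

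**Covering.** Initially every node and every edge lies in a cluster. Suppose every walk with at most $\ell$ edges lies in a cluster. The clusters containing a node $v$ then cover the ball of radius $\ell$ about $v$. Their centers form a clique in $J$, so one of these clusters absorbs all the others in the next round.

After that round, every ball of radius $\ell$ lies in a cluster, and hence so does every walk with at most $2\ell$ edges. After $h$ rounds this holds for balls of radius $2^{h-1}\ge r$.

**Overlap.** Fix an order attaining $W=\mathrm{wcol}_{4\rho}(G)$. The order is used only in the analysis. Each node has at most $W-1$ smaller neighbors, so $H$ has degeneracy at most $W-1$. Initially, then, each node lies in at most $W$ clusters.

Suppose each node lies in at most $w$ clusters. In any nonempty subfamily, choose a cluster $X$ whose least node $m$ is as large as possible. Let $X'$ be a member of the subfamily that meets $X$, and let $m'\le m$ be its least node. There is an $m$–$m'$ path in $X\cup X'$ with at most $4\rho$ edges, and $m'$ is its least node. So there are at most $W$ possibilities for $m'$, and at most $wW$ for $X'$, counting $X$ itself.

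Thus $J$ has degeneracy at most $wW-1$, and each old cluster is absorbed into at most $wW$ new ones. The overlap grows from $w$ to at most $w^2W$. After $h$ rounds it is at most $W^{2^{h+1}-1}$. ∎

## S2 Size of the selection tree

We prove Lemma 2.

**Number of pivots.** A family of sets, each of size at most $\rho+1$, has at most $(\rho+1)^i$ minimal hitting sets of size at most $i$. To see this, start from the empty set. While the current set has fewer than $i$ elements and misses a member of the family, branch on the elements of one such member. Every minimal hitting set of size at most $i$ is a leaf of this search tree.

It follows that a local graph at depth $i$ has at most $i^2(\rho+1)^i$ pivots.

**Depth.** Take $s$ and $N$ from (F2) for the radius $\rho$. Suppose a branch $(X_1,a_1),(X_2,a_2),\dots$ reaches depth $s+N(2s+2)$. Its centers are distinct, because each is removed as a pivot. Apply (F2) to the centers of depth greater than $s$. We obtain a set $S$ with $|S|\le s$ and depths

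$$
s<i_1<\dots<i_{2s+2}
$$

whose centers have pairwise distance greater than $\rho$ in $G-S$.

For $1\le l\le s+1$, put $j=i_{2l-1}$ and $i=i_{2l}$. Since $a_i\in X_j$, Lemma 1 gives an $a_j$–$a_i$ walk with at most $\rho$ edges in $G[X_j]$. The set $S$ meets every such walk. It therefore contains a blocker $T_l$ of $(X_j,a_j,a_i)$. This blocker is nonempty, and by minimality it lies in $X_j$.

As $|T_l|\le s<i$, all nodes of $T_l\cap X_i$ are pivots at depth $i$. Hence $T_l$ is disjoint from every $X_{i'}$ with $i'>i$, and so from every later blocker $T_{l'}$. We have found $s+1$ disjoint nonempty subsets of $S$, a contradiction.

**Overlap.** Let $\lambda$ be the resulting constant bound on the depth. Let $p$ be a constant bound on the number of orderings of a pivot set, and let $w$ be the overlap bound of Lemma 1. Each node lies in at most $\sum_{i\le\lambda}(wp)^i$ local graphs. By (F1) this is $n^{o(1)}$, and it is $O(1)$ for bounded expansion.

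**Running time.** We have shown that $\sum_\alpha|V_\alpha|\le n^{1+o(1)}$. A degeneracy orientation of $G$ has out-degree $n^{o(1)}$, so each induced subgraph $G[X]$ can be listed in time $|X|\,n^{o(1)}$.

In Algorithm 1, we build $J$ by listing the pairs of clusters through each node. Computing the degeneracy and peeling take linear time. Merging follows the outgoing arrows of the clusters through each node. Hence the algorithm takes time $|V(H)|\,n^{o(1)}$.

It remains to find the blockers without searching a large ancestor once for each descendant. We build the tree level by level. At level $i$, consider each non-root local graph already constructed, with node set $X$ and center $a$. For $v\in X$ and $\ell\le\rho$, let $B_\ell(v)$ list the minimal sets of size at most $i$ that meet all $a$–$v$ walks with at most $\ell$ edges in $G[X]$.

We have $B_\ell(a)=\{\{a\}\}$, and $B_0(v)=\{\emptyset\}$ for $v\ne a$. For $v\ne a$ and $\ell\ge1$, a set of size at most $i$ meets all these walks exactly when it contains $v$ or contains a member of $B_{\ell-1}(u)$ for every neighbor $u$ of $v$ in $G[X]$.

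To compute $B_\ell(v)$, start with the list $\{\emptyset\}$ and process the neighbors one at a time. For each neighbor $u$, take all unions of a current set with a member of $B_{\ell-1}(u)$, and keep the minimal unions of size at most $i$. Finally add $\{v\}$ and again keep the minimal sets.

Each intermediate list consists of minimal hitting sets for a family of walks, so it has at most $(\rho+1)^i$ members. The work is therefore constant per edge and per value of $\ell$. The lists $B_\rho(v)$ supply the blockers for all descendants at level $i$. There are $O(1)$ levels, so the total time is $n^{1+o(1)}$. ∎

## S3 Proof of expressivity

A *pattern* $F$ is a finite multigraph, with loops allowed, in which every node and edge has a set of permitted labels. Some positions of a tuple $\bar u$ may be assigned to nodes of $F$, called *roots*. Different positions may have the same root.

We write $\hom(F,G,\bar u)$ for the number of maps $V(F)\to V(G)$ that send edges to edges, use only permitted labels, and send the root of each assigned position $i$ to $u_i$. An *$r$-pattern* is a pattern with no path of more than $r$ edges.

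### S3.1 Pattern counts determine types

The following lemma uses the interpolation argument of [20]; see also [21].

**Lemma 3.** *Let $\bar u,\bar u'$ be $j$-tuples in labeled graphs $G,G'$, and let $r\ge(j+1)2^q$. If $\hom(F,G,\bar u)=\hom(F,G',\bar u')$ for every $r$-pattern $F$, then $\mathrm{tp}_q(\bar u)=\mathrm{tp}_q(\bar u')$.*

*Proof.* Consider real functions on the finite set consisting of the $j$-tuples of $G$ and the $j$-tuples of $G'$. Let $A_{q,j}$ be the span of the counts of those patterns in which all $j$ positions are assigned and the non-root nodes contain no path on $2^q$ nodes. Gluing two patterns along corresponding roots multiplies their counts. Thus $A_{q,j}$ is an algebra containing the constants. By polynomial interpolation, it contains the indicator of every level set of each of its members.

We show by induction on $q$, for all $j$, that $A_{q,j}$ contains the indicator of each value of $\mathrm{tp}_q$. For $q=0$, equalities, node labels and labeled edges are all counts of patterns that have only roots.

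For the inductive step, summing over the last entry of a tuple forgets the assignment of one position. This adds at most one non-root node. A path of non-root nodes then has at most $2(2^q-1)+1<2^{q+1}$ nodes. So for each type $\theta$, the function

$$
\bar u\longmapsto\big|\{v:\mathrm{tp}_q(\bar uv)=\theta\}\big|
$$

lies in $A_{q+1,j}$. Together with the indicators in $A_{q,j}\subseteq A_{q+1,j}$, the level sets of these functions give the indicators for $\mathrm{tp}_{q+1}$.

Finally, a path in a pattern defining $A_{q,j}$ has at most $j+(j+1)(2^q-1)<r$ nodes. All these patterns are $r$-patterns, so every type indicator agrees at $\bar u$ and $\bar u'$. ∎

### S3.2 Activations determine pattern counts

We regard two graphs as labeled, both with the edge labels of $G$.

- In $G_\alpha=G[V_\alpha]$, the label of $v$ is its atomic type together with the pivots of the proper ancestors of $\alpha$.
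- In $H_\alpha$, the label of $v$ is $\mathrm{atp}(v,\bar s_\alpha)$.

Then $G_{\rm root}=G$, and $G_\beta=H_\alpha[V_\beta]$ for every child $\beta$ of $\alpha$. The feature $x_\alpha(v)$ determines these labels. It also determines whether $v$ is a pivot of $\alpha$, and if so, which one.

**Lemma 4.** *The pair $(f_\alpha(\bar u),g_\alpha)$ determines $\hom(F,G_\alpha,\bar u)$ for every $r$-pattern $F$ that assigns only positions with $u_i\ne\bot$. The decoding rule is the same for all input graphs.*

*Proof.* We use induction on the height of $\alpha$. We first recover the counts into $H_\alpha$, for patterns whose assigned positions hold nodes of $H_\alpha$. If $\alpha$ is a leaf, then $H_\alpha$ is empty and these counts are trivial.

*Connected patterns with a root.* Let $i$ be an assigned position. A connected $r$-pattern has diameter at most $r$. So every counted map has its image in the ball of radius $r$ about $u_i$ in $H_\alpha$. By Lemma 1, some child $\beta$ contains this ball.

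From $f_\alpha(\bar u)$ we can extract $(f_\beta(\bar u|_\beta),g_\beta)$ for such a child, because $f_\beta(\bar u|_\beta)$ reveals the interior bit of $u_i$. If an assigned position of $\bar u|_\beta$ holds $\bot$, the count is zero. Otherwise

$$
\hom(F,H_\alpha,\bar u)=\hom(F,G_\beta,\bar u|_\beta),
$$

which is known by induction. Every child with this interior bit set gives the same answer.

*Connected patterns without roots.* Make one node a root and sum the previous case over $v\in V(H_\alpha)$. The value $g_\alpha$ determines this sum. Indeed, it determines the multiset of the $f_\alpha(v)$, and each $f_\alpha(v)$ reveals whether $v$ is a pivot.

*General patterns.* The count is the product of the counts of the components.

We now pass from $H_\alpha$ to $G_\alpha$. Classify the maps $F\to G_\alpha$ by the set $D\subseteq V(F)$ sent to pivots of $\alpha$ and by the map $\pi$ from $D$ to these pivots. Fix $D$ and $\pi$.

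- The conditions inside $D$ depend only on $\mathrm{atp}(\bar s_\alpha)$, which $g_\alpha$ determines.
- If the root of position $i$ lies in $D$, then $u_i$ must be the pivot specified by $\pi$. If it lies outside $D$, then $u_i$ must not be a pivot. Both conditions can be read from $x_\alpha(\bar u)$.
- An edge between $y\notin D$ and a node of $D$ requires the image of $y$ to have a suitably labeled edge to a specified pivot. This is a condition on the label of that image in $H_\alpha$. So is the original condition on the label of $y$.

The number of maps in this class is therefore either zero or $\hom(F',H_\alpha,\bar u)$, where $F'$ is $F-D$ with new sets of permitted node labels. Since $F'$ is an $r$-pattern, this count is already known. Summing over $D$ and $\pi$ finishes the induction. ∎

### S3.3 Proof of Theorem 1

Part 1 follows from Lemma 4 at the root and Lemma 3.

The number of layers is proportional to the depth of the selection tree, and the number of hidden units is $O(\sum_\alpha|V_\alpha|)$. There are at most $n\cdot\mathrm{wcol}_1(G)$ input units. Part 2 follows from Lemma 2 and (F1).

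For part 3, each feature $x_\alpha(v)$ involves $O(1)$ pivots. To find the interior bits of a child $\beta$ of $\alpha$, compare degrees in $G[V_\beta]$ and $H_\alpha$. This identifies the nodes of $V_\beta$ that have a neighbor in $H_\alpha$ outside $V_\beta$. The nodes with interior bit zero are exactly those within distance $r-1$ of these nodes in $G[V_\beta]$, and breadth-first search finds them.

Each pair $(\alpha,v)$ sends one message to its parent and one to $g_\alpha$. Sorting and dictionary lookups add only logarithmic factors. Finally, a query at $\bar u$ visits only the local graphs containing one of its entries. Their number is $n^{o(1)}$ by Lemma 2. ∎

## S4 Proof of the lower bound

We prove Theorem 2. Fix an integer $k\ge3$ with $k>2c$. Let $\mathsf C^{2k}$ denote first-order logic with counting quantifiers and $2k$ variables.

**Two hard graphs.** By [24], there are non-isomorphic graphs $Y_0,Y_1$ of the same order $p$ that satisfy the same $\mathsf C^{2k}$ sentences. We may assume that no two nodes of $Y_0$ have the same neighborhood. Attaching a new leaf to every node of both graphs ensures this, and preserves both equivalence and non-isomorphism.

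Replace each node by $m$ nonadjacent twins, obtaining graphs $Y_0^m,Y_1^m$ with $b=pm$ nodes. They remain $\mathsf C^{2k}$-equivalent, since a winning strategy in the bijective pebble game lifts by preserving the index of each twin.

The graph $Y_0^m$ contains $Y_0$ as an induced subgraph, and $Y_1^m$ does not. Indeed, an induced copy cannot use two twins, so a copy in $Y_1^m$ would give $Y_0\cong Y_1$. Let $\mathcal Y$ be the set of graphs on $[b]$ isomorphic to $Y_0^m$ or $Y_1^m$.

**Encoding them by labels.** By (F3), we can take $G\in\mathcal C$ to be $K_b$, $K_{b,b}$, or a subdivision of $K_b$ with a fixed number of new nodes per edge. In each case $b\le n=O(b^2)$. We encode a graph $Y$ on $[b]$ as a labeling of $G$.

- In the clique or its subdivision, label the edges on the path between $i$ and $i'$ according to whether $ii'\in E(Y)$. Node labels mark the original nodes.
- In the biclique with sides $[b]\times\{0\}$ and $[b]\times\{1\}$, label the edge $(i,0)(i',1)$ according to whether $i,i'$ are equal, adjacent in $Y$, or neither. Node labels mark the sides.

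In every case $S_b$ acts on $G$ by automorphisms, and the encoding commutes with this action. Moreover, $Y$ is defined inside the labeled graph by first-order formulas that do not depend on $b$. So one sentence, of some quantifier rank $q$ independent of $m$ and $C$, says that $Y$ contains an induced $Y_0$. Its truth is determined by $\mathrm{tp}_q$. A network matching rank $q$ must therefore separate the encodings of $Y_0^m$ and $Y_1^m$.

Suppose such a network has at most $n^C$ units, and at most $n^c$ nonzero activations on every input. We derive a contradiction for large $m$. Write $f_Y(\omega)$ for the activation of $\omega$ on the encoding of $Y$.

**Supports.** We use the following consequence of [25, Theorem 5.2B]. For fixed $K$ and sufficiently large $b$, let $\Gamma\le S_b$ have index less than $\binom bK$. Then there is a set $Z$ with $|Z|<K$ such that $\Gamma$ preserves $Z$ and contains the alternating group on $[b]\setminus Z$.

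Take $K>2C$ and apply this to the stabilizer of each unit $\omega$, whose index is at most $n^C$. Call the resulting set $Z_\omega$. For an input unit we use the one or two points of $[b]$ that specify it. For the output unit we use $\emptyset$.

Suppose that $|Z_\omega|\ge k$ and $f_Y(\omega)\ne0$ for some $Y\in\mathcal Y$. Every unit in the $\mathrm{Aut}(Y)$-orbit of $\omega$ is then nonzero. The stabilizer of $\omega$ preserves $Z_\omega$, so this orbit is at least as large as the orbit of $Z_\omega$. If $Z_\omega$ has $z_i$ points in the $i$'th class of twins, the latter orbit has size at least

$$
\prod_i\binom m{z_i}\ \ge\ \binom m{|Z_\omega|}=\Omega(b^k).
$$

For large $m$ this exceeds $n^c=O(b^{2c})$. Hence all units with $|Z_\omega|\ge k$ vanish on $\mathcal Y$.

**Units with small supports.** List $Z_\omega$ as a tuple $\bar z_\omega$. We claim that, for $Y\in\mathcal Y$ and $|Z_\omega|<k$, the activation $f_Y(\omega)$ depends only on the $\mathsf C^{2k}$-type of $(Y,\bar z_\omega)$. This holds for input units, and we proceed by induction on the layer.

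Let $A$ be the alternating group on $[b]\setminus Z_\omega$. It fixes $\omega$, so the weights in (1) are constant on each $A$-orbit $O$ of earlier units. It suffices to prove the claim for the sum of the activations over $O$.

Fix $\omega'\in O$. If $|Z_{\omega'}|\ge k$, the sum is zero, since $\mathcal Y$ is closed under relabeling. Otherwise it equals

$$
\frac{|O|}{|A|}\sum_{\sigma\in A}f_Y(\sigma\omega')
=\frac{|O|}{|A|}\sum_{\sigma\in A}f_{\sigma^{-1}Y}(\omega').
$$

By induction, each summand is a fixed function of the type of $(\sigma^{-1}Y,\bar z_{\omega'})$. This is the type of $(Y,\sigma\bar z_{\omega'})$.

A uniformly random $\sigma\in A$ fixes the entries of $\bar z_{\omega'}$ that lie in $Z_\omega$. For large $b$, it sends the remaining entries to a uniformly random tuple of distinct points outside $Z_\omega$. The two tuples together have fewer than $2k$ entries. Therefore the number of these images of each type is determined by the $\mathsf C^{2k}$-type of $(Y,\bar z_\omega)$. This proves the claim.

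The output unit has empty support. It thus takes the same value on the encodings of $Y_0^m$ and $Y_1^m$, which is the required contradiction. ∎
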